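# Quadratic Convergence of Natural Gradient Descent with Exact Fisher-block Inversion in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work proves that TENGraD, the layer-wise Natural Gradient Descent (NGD) method of Soori et al., converges quadratically on deep ReLU networks with full-batch gradients. Earlier finite-width guarantees for ReLU networks are linear, because the Jacobian jumps whenever a neuron switches on or off. Under the assumptions used for the linear rate, and with damping that shrinks with the residual, all but an explicitly bounded number of steps are quadratic. For separated data and Gaussian-initialized networks of polynomial width $m$, we prove more. With high probability no neuron switches after the second step, and the residual after $k$ steps is at most $m^{-2^k/5}$. For such networks of depth $L$, the iteration bound falls from $\mathcal O(L\log(1/\epsilon))$ to $\log_2\log(1/\epsilon)+\mathcal O(1)$. The results also hold for exact NGD. When only one layer of such a network is trained, three undamped steps fit the data exactly.

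## 1 Introduction

Natural Gradient Descent [1] preconditions the gradient with the Fisher information matrix. For the squared loss it is a Gauss–Newton method, so one expects each step to double the number of correct digits. To our knowledge, this has not been proved for ReLU networks, even with one hidden layer.

Exact NGD was analyzed by Zhang et al. [3], who prove a linear rate when the Jacobian has full row rank and stays close to its initial value. They verify both conditions for wide two-layer ReLU networks. Cai et al. [4] and Xu et al. [5] obtain quadratic rates, but require smooth activations. Van den Brand et al. [6] give a Gauss–Newton method for two-layer ReLU networks with $\mathcal O(\log(1/\epsilon))$ iterations, and point out that the quadratic analysis does not readily extend to ReLU. Riedl et al. [7] study Newton's method in the overparameterized limit.

Approximate NGD methods keep only diagonal blocks of the Fisher matrix. Karakida and Osawa [8] show that layer-wise NGD with learning rate $1/L$ converges in one step at infinite width, for activations with a locally Lipschitz derivative. TENGraD [2] inverts each layer's block exactly. Its main theorem contracts the squared residual by $1-\eta$ per step, with admissible learning rates $\eta<2/L$. The guarantees for later variants such as [9, 10] are also linear.

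Non-smooth Newton methods converge superlinearly at regular isolated solutions [11]. However, the solutions of an overparameterized network are not isolated, and their set has kinks. For non-isolated solutions, Pinta [12] assumes a uniform form of Newton differentiability, while Charisopoulos and Davis [13] replace the Newton step by a bundle method. We need neither device.

**Motivation and contributions**: A ReLU network is a polynomial in its weights as long as no pre-activation changes sign. The question is therefore how long sign changes persist. At width $m$, ignoring other factors, the smallest initial pre-activation has size $1/m$. We show that the first three steps move each hidden pre-activation by at most $m^{-1/2}$, $m^{-1}$ and $m^{-3/2}$. Switching should thus stop after two steps, unless these steps leave some pre-activation unusually close to zero. Excluding this is the main difficulty, since the iterates depend discontinuously on the initial weights. Our contributions are:

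- Under the assumptions of [2], a depth-independent linear rate for fixed damping and a quadratic rate for vanishing damping (Theorem 1). The limit point may lie on any number of kinks.
- At random initialization, a proof that the activation pattern is constant from the second iterate on (Theorem 2). The required width is polynomial in the sample size and the depth, and does not depend on $\epsilon$.
- For separated inputs, a $\log_2\log(1/\epsilon)+\mathcal O(1)$ iteration bound with no assumption on the Jacobian (Corollary 1).

## 2 Background and Definitions

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, with $\|x_i\|=1$. A network with $L\ge2$ layers computes

$$h_{0,i}=x_i,\qquad z_{l,i}=W_lh_{l-1,i},\qquad h_{l,i}=\beta\max(z_{l,i},0),\tag{1}$$

where $\beta\in(0,1]$ is a fixed scale. Its scalar output is $u_i=z_{L,i}$. The vector $W$ collects all weights. The loss is $\frac12\|u(W)-y\|^2$, and the residual at iteration $k$ is $r(k)=u(W(k))-y$.

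***Activation patterns and Jacobians.*** A *node* $\nu$ is a pair of a neuron and a sample, and $z_\nu(W)$ is its pre-activation. There are $n$ output nodes, and $N$ denotes the number of hidden nodes. The *pattern* $\sigma(W)\in\{0,1\}^N$ has entries $\mathbf 1[z_\nu(W)>0]$. Jacobians are those computed by backpropagation, with the pattern held fixed.

***Update rule.*** The trained layers are divided into $B$ disjoint blocks, and any other layers stay fixed. Let $J_b$ be the Jacobian of $u$ with respect to block $b$. Put $J=[J_1,\dots,J_B]$ and $G_b=J_bJ_b^\top$. We study

$$W_b(k+1)=W_b(k)-\frac1B\,J_b^\top(G_b+\alpha_kI)^{-1}r(k),\tag{2}$$

where the matrices are evaluated at $W(k)$ and $\alpha_k\ge0$ is the damping.

For $\alpha_k>0$ we have $J_b^\top(G_b+\alpha_kI)^{-1}=(J_b^\top J_b+\alpha_kI)^{-1}J_b^\top$. With one block per layer, (2) is therefore full-batch TENGraD with the learning rate $1/L$ suggested by [8]. With $B=1$ it is exact NGD. The proof in [2] divides the Fisher matrix by $n$, so our $\alpha_k$ corresponds to $n\alpha$ there.

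***Notations.*** The norm $\|\cdot\|$ is Euclidean for vectors, including $W$, and spectral for matrices. We write $\odot$ for the Hadamard product and $\Delta(k)=W(k+1)-W(k)$. Index sets used as subscripts select subvectors and submatrices.

## 3 Quadratic Convergence under Jacobian Stability

We first work under the assumptions of [2], with arbitrary widths and initial weights. Assume $r(0)\ne0$.

**Assumption 1.** Every block satisfies $\lambda_{\min}(G_b(W(0)))\ge\lambda_0>0$.

Let $\mathcal B$ be the closed ball of radius $3\|r(0)\|/\sqrt{\lambda_0}$ around $W(0)$ in the trained coordinates.

**Assumption 2.** For some $0<C\le\frac12$, all $W\in\mathcal B$ satisfy $\|J(W)-J(W(0))\|\le\frac C3\sqrt{\lambda_0}$.

Assumption 2 is stated on the whole ball, as in [3]. The proof in [2] also applies it between iterates. It allows the Jacobian to be discontinuous.

Let $\omega\ge1$ bound the spectral norms of all weight matrices on $\mathcal B$, and define

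$$\rho_k=\frac{\|r(k)\|}{\|r(0)\|},\qquad \Gamma=\sqrt n\,L^3\omega^L,\qquad Q=1+\frac{29\,\Gamma\|r(0)\|}{\lambda_0},\qquad N_*=N\log_2\!\Big(96\,\Gamma^2\sqrt{N/\lambda_0}\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, the iteration (2) has the following properties.*

*(a) If $B\ge2$ and $\alpha_k\le4\lambda_0/9$ for all $k$, then $\rho_{k+1}\le q_k\rho_k$, where*

$$q_k=\frac{4C}{5\sqrt B}+\frac{36\alpha_k}{36\alpha_k+25\lambda_0}\le0.68 .$$

*(b) If $B\ge1$ and $\alpha_k\le\lambda_0\rho_k/15$ for all $k$, then $\rho_{k+1}\le\rho_k/2$ for all $k$, and*

$$\rho_{k+1}\le Q\rho_k^2\quad\text{for all but at most }N_*\text{ values of }k.$$

*For $\epsilon\le\frac12$, it follows that $\rho_k\le\epsilon$ whenever $k\ge N_*+\log_2Q+\log_2\log_2(1/\epsilon)+3$.*

*(c) If only one layer is trained and $\alpha_k=0$ for all $k$, then $r(k)=0$ for all $k>N_*$.*

Part (a) covers the whole damping range of [2] and removes the factor $L$ from the iteration bound. Part (b) raises the order of convergence from one to two. Tying the damping to the residual is a standard device for smooth equations [14].

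Zhang et al. [3, proof of Theorem 3] verify both assumptions, with probability $1-\delta$, for two-layer networks with standard Gaussian input weights and fixed random output signs. Their width is $\Omega(n^4/(\lambda^4\delta^3))$, where $\lambda$ is the least eigenvalue of the limiting Gram matrix. Part (c) gives finite termination at that same width.

The term $N_*$ is large. In the generality of Theorem 1, its dependence on $N$ is optimal up to the logarithm.

**Proposition 1.** *For every $N\ge2$ there is a two-layer network with one sample and one trained layer that satisfies Assumptions 1 and 2, with $\lambda_0=1$ and $\Gamma,Q=\mathcal O(1)$, for which the undamped iteration has $\rho_k>(72N)^{-(N+1)}$ for all $k<N$.*

Thus $N$ steps can be necessary when $\log\log(1/\epsilon)=\mathcal O(\log N)$.

## 4 Quadratic Convergence from Random Initialization

Random initialization removes both the term $N_*$ and Assumption 2. In this section all hidden layers have width $m$, the scale is $\beta=\sqrt{2/m}$, and $|y_i|\le1$. The initial weights are independent $\mathcal N(0,1)$ variables. We require $0\le\alpha_k\le m^{-1/2}$, with $\alpha_0$ and $\alpha_1$ fixed in advance. Later damping values may depend on the iterates.

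**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\lambda_0,\delta\in(0,1)$ and $m\ge(nL/(\lambda_0\delta))^c$. Outside an event of probability at most $\delta$, Assumption 1 implies:*

*(a) $\sigma(W(k))=\sigma(W(2))$ for all $k\ge2$;*

*(b) $\|r(k)\|\le m^{-2k/5}$ for all $k\ge1$;*

*(c) $\|r(k+1)\|\le\frac{2\alpha_k}{\lambda_0}\|r(k)\|+m^{-2/5}\|r(k)\|^2$ for all $k\ge2$;*

*(d) $r(3)=0$, if only one layer is trained and $\alpha_2=0$.*

The proof varies one initial pre-activation along a line in weight space. The part of the line that matters splits into few pieces, on each of which the earlier patterns are constant. On each piece, the trained pre-activation moves at a speed bounded below. It is therefore unlikely to land very close to zero.

Assumption 1 holds for separated inputs, which gives an unconditional result.

**Corollary 1.** *There is an absolute constant $c'$ with the following property. Let $\theta,\delta\in(0,1)$, let $|x_i^\top x_j|\le1-\theta$ for $i\ne j$, and let $m\ge(nL/(\theta\delta))^{c'}$. Suppose also that $\alpha_k\le\|r(k)\|^2$ for $k\ge2$. With probability at least $1-\delta$, statements (a) and (d) hold and*

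$$\|u(W(k))-y\|\le m^{-2^k/5}\qquad\text{for all }k\ge1 .$$

Hence $\log_2\log(1/\epsilon)+\mathcal O(1)$ iterations suffice, with an absolute additive constant. The cost of an iteration is unchanged. The damping does have to decrease: for fixed positive damping, the linear term in (13) below is bounded below by a positive multiple of $\|r(k)\|$.

## 5 Conclusion

The kinks of ReLU do not prevent quadratic convergence of TENGraD or of exact NGD. Under Jacobian stability they spoil only a bounded number of steps, and in wide random networks switching ends after two steps. Our results concern full batches, one output and exact arithmetic. We have not optimized the width exponent in Theorem 2, and we do not claim that it matches the widths known to suffice for linear rates.

## A Appendix

### A.1 Outline

Section A.2 collects identities for networks with a fixed pattern. Section A.3 proves Theorem 1 and Proposition 1. Section A.4 proves Theorem 2, bounds $\lambda_0$, and deduces Corollary 1.

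### A.2 Networks with a Fixed Pattern

All vectors and square matrices here are indexed by the $N+n$ nodes. Let $\xi(W)$ contain $W_1x_i$ at the first-layer nodes and zeros elsewhere. Let $A(W)$ have the block $\beta W_{l+1}$ from layer $l$ to layer $l+1$ for each sample, and zeros elsewhere. Both are linear in $W$, and $\|A(V)\|\le\beta\|V\|$.

For a pattern $\sigma$, let $D_\sigma$ be its diagonal matrix, with zeros at the output nodes. Since $AD_\sigma$ is nilpotent, we can define

$$T^\sigma=(I-AD_\sigma)^{-1},\qquad S^\sigma=T^\sigma A,\qquad z^\sigma=T^\sigma\xi,\qquad M^\sigma(W)V=\xi(V)+A(V)D_\sigma z^\sigma(W).$$

The polynomial map $z^\sigma$ is the network with each ReLU replaced by multiplication by $\sigma_\nu$. Its output part is $u^\sigma$, and its Jacobian with respect to all weights is $\mathcal J^\sigma$.

We have $z(W)=z^{\sigma(W)}(W)$, and we put $\mathcal J(W)=\mathcal J^{\sigma(W)}(W)$. The columns of $\mathcal J$ belonging to layer $l$ form $\mathcal J_l$. The matrix $J$ consists of the output rows and trained columns of $\mathcal J$.

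**Lemma 1.** *Let $E=D_{\sigma'}-D_\sigma$. Then*

$$T^{\sigma'}=T^\sigma+S^\sigma ET^{\sigma'}=T^\sigma+S^{\sigma'}ET^\sigma,\qquad z^{\sigma'}=z^\sigma+S^\sigma Ez^{\sigma'},\tag{3}$$

$$z^\sigma(W)-z^\sigma(W')=T^\sigma(W)M^\sigma(W')(W-W'),\qquad \mathcal J^\sigma=T^\sigma M^\sigma,\tag{4}$$

$$z(W')-z(W)=\int_0^1\mathcal J\big(W+t(W'-W)\big)(W'-W)\,dt.\tag{5}$$

**Proof of Lemma 1.** The first part of (3) is the resolvent identity. Multiplying it by $\xi$ gives the second.

For (4), use $z^\sigma=\xi+AD_\sigma z^\sigma$ at both points to get
$$(I-A(W)D_\sigma)\big(z^\sigma(W)-z^\sigma(W')\big)=M^\sigma(W')(W-W').$$

For (5), restrict all the polynomials $z^\sigma_\nu$ to the segment. Those that do not vanish identically have finitely many roots. Between consecutive roots the pattern is constant, by induction on the layers. Integrate over these intervals and use the continuity of $z$. ∎

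### A.3 Proofs of Section 3

**Proof of Theorem 1.** *Linear contraction.* This part follows the induction of [3]. On $\mathcal B$, the assumptions give $G_b\succeq\frac{25}{36}\lambda_0I$. Hence, if $W(k)\in\mathcal B$,

$$\|\Delta(k)\|\le\frac{6\|r(k)\|}{5\sqrt{B\lambda_0}},\qquad r(k)+J(W(k))\Delta(k)=\frac1B\sum_b\alpha_k(G_b+\alpha_kI)^{-1}r(k).\tag{6}$$

By (5) and Assumption 2, all $W,W',W''\in\mathcal B$ satisfy

$$\|u(W')-u(W'')-J(W)(W'-W'')\|\le\tfrac{2C}3\sqrt{\lambda_0}\,\|W'-W''\|.\tag{7}$$

If $W(k)$ and $W(k+1)$ lie in $\mathcal B$, then (6) and (7) give $\rho_{k+1}\le q_k\rho_k$. In case (a), $q_k\le\frac{0.4}{\sqrt2}+\frac{16}{41}<0.68$. In case (b), $q_k\le0.4+0.096\rho_k<\frac12$ as long as $\rho_k\le1$.

Suppose these contractions hold before step $k$. Summing the step lengths in (6) bounds $\|W(k+1)-W(0)\|$ by $2.7\|r(0)\|/\sqrt{\lambda_0}$ in case (a), and by $2.4\|r(0)\|/\sqrt{\lambda_0}$ in case (b). Thus $W(k+1)\in\mathcal B$, and the induction closes. This proves (a) and the first claim of (b).

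*Expansion around the limit.* In case (b) the iterates converge to some $W_*\in\mathcal B$ with $u(W_*)=y$, and

$$d_k:=\|W(k)-W_*\|\le\frac{12}{5\sqrt{\lambda_0}}\|r(k)\|.\tag{8}$$

Write $J=J(W(k))$ and $\sigma=\sigma(W(k))$. By (7) and (8),

$$\|r(k+1)-J(W(k+1)-W_*)\|\le\tfrac13\sqrt{\lambda_0}\,d_{k+1}\le\tfrac45\|r(k+1)\|.$$

The error is a fraction of the new residual, so it can be absorbed:

$$\|r(k+1)\|\le5\|J(W(k+1)-W_*)\|\le5\|r(k)+J\Delta(k)\|+5\|r(k)+J(W_*-W(k))\|.\tag{9}$$

By (6), the first term on the right is at most $\frac12\rho_k\|r(k)\|$.

For the second term, note that for every pattern, $\Gamma$ bounds $\|S^\sigma\|$ and the first two derivatives of $z^\sigma$ on $\mathcal B$. Indeed, $S^\sigma=\sum_{j=0}^{L-2}(AD_\sigma)^jA$ has norm at most $L\omega^L$. Each of the $nL$ vectors $z^\sigma_{l,i}$ involves at most $L$ weight factors, so its first two derivatives have norm at most $L^2\omega^L$.

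Define
$$g_k=\max\{|z_\nu(W_*)|:\ \sigma_\nu(W(k))\ne\sigma_\nu(W_*)\},$$
with $g_k=0$ if the set is empty. By (5), $z$ is $\Gamma$-Lipschitz on $\mathcal B$, so $g_k\le\Gamma d_k$. By (3), $\|u^\sigma(W_*)-y\|\le\Gamma\sqrt N g_k$. Taylor's formula for $u^\sigma$ now gives

$$\|r(k)+J(W_*-W(k))\|\le\tfrac12\Gamma d_k^2+\Gamma\sqrt N g_k .$$

Substituting this and (8) into (9) yields

$$\rho_{k+1}\le\frac Q2\rho_k^2+\frac{5\Gamma\sqrt N g_k}{\|r(0)\|}.\tag{10}$$

*Counting slow steps.* Call $k$ slow if $\rho_{k+1}>Q\rho_k^2$. For slow $k$, (10) gives $0<\|r(k+1)\|<10\Gamma\sqrt Ng_k$. If $k<k'$ are slow and $g_k=g_{k'}$, then

$$\|r(k+1)\|<10\Gamma^2\sqrt N\,d_{k'}\le24\Gamma^2\sqrt{N/\lambda_0}\;2^{-(k'-k-1)}\|r(k+1)\|.$$

Thus at most $2+\log_2(24\Gamma^2\sqrt{N/\lambda_0})$ slow steps share a value of $g_k$. Each such value is one of the $N$ numbers $|z_\nu(W_*)|$, so there are at most $N_*$ slow steps.

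After $\lceil\log_2(2Q)\rceil$ steps we have $Q\rho_k\le\frac12$. Every later step that is not slow replaces $Q\rho_k$ by at most its square, and slow steps do not increase it. This proves (b).

In case (c), $u^\sigma$ is affine in the trained weights and $r(k)+J\Delta(k)=0$. Therefore (10) holds with $0$ in place of $Q$. The same count shows that $r(k+1)\neq0$ for at most $N_*$ values of $k$. A zero residual stays zero, which proves (c). ∎

**Proof of Proposition 1.** Take $x=1$, $y=4$ and $\beta=1$. Put $a=(36N)^{-1/2}$ and $t_j=(72N)^{-j}$. Neuron $0$ has input weight $5$ and output weight $1$. For $1\le j<N$, neuron $j$ has input weight $a(1-t_j)$ and output weight $a$. Only the input weights are trained.

Assumption 1 holds with $\lambda_0=1$, and $1\le r(0)\le\frac{37}{36}$. Neuron $0$ is active throughout $\mathcal B$, so $\|J(W)-J(W(0))\|\le a\sqrt N=\frac16$ there. This is Assumption 2. Also $\omega=\mathcal O(1)$.

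Write the input weight of neuron $0$ at step $k$ as $4+s_k$, so $s_0=1$. Inactive neurons do not move, and each active neuron $j\geq1$ has input weight $a(s_k-t_j)$. The update becomes

$$s_{k+1}=\frac{a^2\sum_{j:\,t_j<s_k}t_j}{1+a^2\,\#\{j:t_j<s_k\}},$$

where $j$ ranges over $1,\dots,N-1$.

Suppose $t_{k+1}<s_k\le t_k$ and $k<N-1$. The numerator lies in $[a^2t_{k+1},2a^2t_{k+1}]$ and the denominator in $[1,2)$. Hence $t_{k+2}<s_{k+1}\le t_{k+1}$. By induction, $r(k)\ge s_k>t_N$ for all $k<N$. Dividing by $r(0)$ proves the claim. ∎

### A.4 Proofs of Section 4

Put $\Theta=nL(\log m)/(\lambda_0\delta)$. We write $a\lesssim b$ if $a\le\Theta^{c''}b$ for an absolute constant $c''$. The symbol $\tilde O(b)$ denotes a scalar, vector or matrix of norm $\lesssim b$.

Only finitely many exponents $c''$ occur, and none depends on the layer or the iteration. We choose $c$ last, so large that every such factor $\Theta^{c''}$ is at most $m^{1/100}$. This is possible because $\Theta\le m^{1/c}\log m$ and $m\ge2^c$.

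Let $W^0=W(0)$. Let $\sigma^0,z^0,S,T,M,\mathcal J^0$ be the objects of Section A.2 at $W^0$, taken with its own pattern. Put $K_l=\mathcal J^0_l(\mathcal J^0_l)^\top$. Thus $K_l(\nu,\mu)$ is the inner product of the gradients of $z_\nu$ and $z_\mu$ with respect to $W_l$.

Besides Gaussian and Chernoff tails, we use three standard facts [17]:

- **Bernstein.** An average of $m$ independent variables of bounded subexponential norm deviates from its mean by more than $t\le1$ with probability at most $2e^{-\Omega(mt^2)}$.
- **Nets.** The unit sphere of $\mathbb R^s$ has a $\frac14$-net of size at most $9^s$. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets.
- **Hanson–Wright.** For standard Gaussian $w$, fixed $Y$ and $t\ge1$, we have $\mathbb P(|w^\top Yw-\operatorname{tr}Y|>t\|Y\|_F)\le2e^{-\Omega(t)}$.

#### A.4.1 Estimates at Initialization

Properties (E1), (E2) and (E4) below, and the arguments for them, are of the kind developed in [15, 16].

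**Lemma 2.** *There is a set $\mathcal E$ of initial weights, of probability at least $1-\delta/4$, on which:*

*(E1) $\frac12\le\|h_{l,i}\|^2\le2$ for all $l<L$ and all $i$, and $\|r(0)\|\lesssim1$.*

*(E2) $\|S_{F,F'}\|\lesssim\sqrt{s/m}$ for all integers $s\ge1$ and all node sets with $|F|,|F'|\le s$.*

*(E3) $|K_l(\nu,\mu)|\lesssim m^{-1/2}$ for all $l$, whenever $\nu$ and $\mu$ belong to different neurons.*

*(E4) For all $t\ge m^{-1/2}$, the number of hidden nodes with $|z^0_\nu|\le t$ is $\lesssim mt$.*

*Moreover, $S$, $T$, $A(W^0)$, $M$ and $\mathcal J^0$ have norm $\lesssim1$ on $\mathcal E$.*

**Proof of Lemma 2.** Fix a sample, and let $D_l$ be its diagonal pattern matrix in layer $l$. Condition on the layers before a hidden layer $l$, and let $v$ be determined by them. With $w_j$ the rows of $W_l$,

$$\|\beta D_lW_lv\|^2=\frac2m\sum_j\mathbf 1[w_j^\top h_{l-1}>0]\,(w_j^\top v)^2 .$$

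This vanishes if $h_{l-1}=0$. Otherwise its mean is $\|v\|^2$, by the symmetry $w_j\mapsto-w_j$. By Bernstein's inequality, it is then within a factor $1\pm\frac1{2L}$ of its mean, except with probability $2e^{-c_0m/L^2}$ for an absolute $c_0>0$. Taking $v=h_{l-1}$ in each layer gives the norm bounds in (E1). Each output is conditionally Gaussian with variance at most $2$, which bounds $\|r(0)\|$.

For (E2), the nonzero blocks of $S$ connect layers $l'<l$ of one sample, and equal

$$S_{l,l'}=\beta W_l\,(\beta D_{l-1}W_{l-1})\cdots(\beta D_{l'+1}W_{l'+1}).$$

Fix unit vectors $p,q$. Apply the preceding estimate to the factors in parentheses, starting from $q$, and then use the Gaussian tail for $W_l$:

$$\mathbb P\big(|p^\top S_{l,l'}q|>t/\sqrt m\big)\le2e^{-t^2/8}+2Le^{-c_0m/L^2}.$$

Let $s\le s_0:=\lfloor c_0m/(10L^2\log(9m))\rfloor$ and $t^2=80s\log(9m)$. The right side is then at most $4L(9m)^{-10s}$. Each block has at most $(9m)^{2s}$ choices of supports and net points. A union bound, followed by a sum over the at most $nL^2$ blocks, proves (E2) for $s\le s_0$.

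All nodes can be split into $\lesssim1$ sets of size at most $s_0$. Hence $\|S\|\lesssim1$, which gives (E2) for $s>s_0$. Next, $T=I+SD_{\sigma^0}$, each nonzero block of $A(W^0)$ is a block of $S$, and $\|M\|\le\sqrt{2n}$ by (E1). Together with (4), this proves the last claim of the lemma.

For (E3), let $\nu$ lie in layer $l'$, and assume by symmetry that $\mu$ lies in no later layer. If $l\ge l'$, then $K_l(\nu,\mu)=0$, because one gradient vanishes or the two occupy different rows of $W_l$.

If $l<l'$, let $w$ be the incoming weights of the neuron of $\nu$. Then $K_l(\nu,\mu)=\beta w^\top a$, where $a_j=\sigma^0_jK_l(j,\mu)$ and $j$ runs over the nodes of layer $l'-1$ for the sample of $\nu$. The vector $a$ is independent of $w$, since $\mu$ belongs to another neuron and to no later layer. Therefore
$$|K_l(\nu,\mu)|\le\beta\|a\|\log m\le\beta\|\mathcal J^0\|^2\log m,$$
except with probability $2e^{-(\log m)^2/2}$.

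For (E4), condition on earlier layers with $\|h_{l-1,i}\|^2\ge\frac12$. The coordinates of $z_{l,i}$ are independent, and each lies in $[-t,t]$ with probability at most $2t$. More than $4mt$ of them do so with probability at most $e^{-2mt/3}$. Take a union bound over $t=2^jm^{-1/2}$, $j\ge0$, and round other values of $t$ up.

Summed over all samples, layers and pairs of nodes, the failure probabilities are below $\delta/4$ when $c$ is large. ∎

#### A.4.2 Stability of the Kernel

For $1\le R\lesssim1$, define the convex set

$$\mathcal T_R=\Big\{W:\ \|W-W^0\|\le R,\quad \big|[\mathcal J^0(W-W^0)]_\nu\big|\le R/\sqrt m\ \text{ for all hidden }\nu\Big\}.$$

On $\mathcal E$, all points within distance $\tilde O(m^{-1/2})$ of $\mathcal T_R$ lie in $\mathcal T_{R'}$ for some $R'\lesssim1$.

**Lemma 3.** *Let $W^0\in\mathcal E$ and $W,W'\in\mathcal T_R$.*

*(i) For $\sigma=\sigma(W)$, the map $\mathcal J^\sigma$ has norm $\lesssim1$ and Lipschitz constant $\lesssim m^{-1/2}$ on $\mathcal T_R$.*

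*(ii) For each $l$, every entry of $\mathcal J_l(W)\mathcal J_l(W')^\top-K_l$ is $\tilde O(m^{-1/2})$.*

**Proof of Lemma 3.** *Step 1: patterns close to $\sigma^0$.* Let $\sigma$ differ from $\sigma^0$ on a set $F$ with

$$|F|\lesssim\sqrt m,\qquad\|z^0_F\|\le1.\tag{11}$$

Put $E=D_\sigma-D_{\sigma^0}$ and $S'=S^\sigma(W^0)$. By (3), $S'=S+SES'=S+S'ES$. By (E2), $\|S_{F,F}\|\le\frac12$. The rows in $F$ of the first identity give $\|ES'\|\le2\|S\|$, and so $\|S'\|\lesssim1$.

Combining the two identities gives $S'=S+SES+SES'ES$. Therefore

$$|S'_{\nu\mu}|\le|S_{\nu\mu}|+(1+\|S'\|)\,\|S_{\nu,F}\|\,\|S_{F,\mu}\|\lesssim m^{-1/2}+|F|/m\lesssim m^{-1/2}.$$

Thus $U=S'E$ has norm $\lesssim1$, has entries $\tilde O(m^{-1/2})$, and vanishes outside the columns in $F$.

By (3), $T^\sigma(W^0)=(I+U)T$, and
$$D_\sigma z^\sigma(W^0)-D_{\sigma^0}z^0=(I+D_\sigma S')Ez^0=\tilde O(1).$$
Since $\|A(V)\|\le\beta\|V\|$, it follows that $M^\sigma(W^0)=M+\tilde O(m^{-1/2})$.

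Now let $X,X'$ lie within distance $R$ of $W^0$. We have
$$T^\sigma(X)-T^\sigma(X')=T^\sigma(X)\,A(X-X')\,D_\sigma T^\sigma(X').$$
Taking $X'=W^0$ gives $\|T^\sigma(X)\|\le2\|T^\sigma(W^0)\|\lesssim1$. Consequently $T^\sigma$ and $S^\sigma=T^\sigma A$ have Lipschitz constants $\lesssim m^{-1/2}$ on this ball.

By (4), $\|z^\sigma(X)-z^\sigma(W^0)\|\lesssim1$, so $\|M^\sigma(X)\|\lesssim1$. By (4) again, $z^\sigma$ has Lipschitz constant $\lesssim1$, so $M^\sigma$ has Lipschitz constant $\lesssim m^{-1/2}$. Hence $\mathcal J^\sigma=T^\sigma M^\sigma$ satisfies the bounds in (i), and

$$\mathcal J^\sigma(X)=(I+U)\mathcal J^0+\tilde O(m^{-1/2}).\tag{12}$$

*Step 2: every pattern on $\mathcal T_R$ satisfies (11).* Step 1 applies to $\sigma^0$ itself. By Taylor's formula and the definition of $\mathcal T_R$, all hidden coordinates of $z^{\sigma^0}(W)-z^0$ are bounded in absolute value by some $\varepsilon$ with $m^{-1/2}\le\varepsilon\lesssim m^{-1/2}$. By (3),

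$$v:=z(W)-z^0=\big(z^{\sigma^0}(W)-z^0\big)+S^{\sigma^0}(W)\,e,\qquad e=(D_{\sigma(W)}-D_{\sigma^0})z(W).$$

The vector $e$ is supported on the switched nodes. At each such node, $|z^0_\nu|\le|v_\nu|$ and $|e_\nu|\le|v_\nu|$.

List the switched nodes by increasing layer, and let $F$ be an initial segment with $|F|\le m^{3/4}$. The entry $S^{\sigma^0}(W)_{\nu\mu}$ vanishes unless $\mu$ lies in an earlier layer than $\nu$. Hence only $e_F$ contributes to $v_F$. Moreover, (E2) and Step 1 give $\|S^{\sigma^0}(W)_{F,F}\|\lesssim m^{-1/8}$, so this norm is at most $\frac12$. Thus

$$\|v_F\|\le\varepsilon\sqrt{|F|}+\tfrac12\|v_F\|,\qquad\text{and so}\qquad\|z^0_F\|\le2\varepsilon\sqrt{|F|}.$$

At least half of the nodes in $F$ therefore have $|z^0_\nu|\le3\varepsilon$. By (E4), $|F|\lesssim\sqrt m$, which is less than $\lfloor m^{3/4}\rfloor$. So the list has no initial segment of length $\lfloor m^{3/4}\rfloor$, and we may take $F$ to be the whole list. Then $\|z^0_F\|\lesssim m^{-1/4}$. This proves (11), and with it (i).

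*Step 3: entries of the kernel.* By (12), with matrices $U,U'$ for the two patterns,

$$\mathcal J_l(W)\mathcal J_l(W')^\top-K_l=UK_l+K_lU'^\top+UK_lU'^\top+\tilde O(m^{-1/2}).$$

At most $n$ nodes share a neuron with a given node. By (E3), each entry of $UK_l$ thus has size $\lesssim m^{-1/2}(n+|F|m^{-1/2})\lesssim m^{-1/2}$. The same holds for $K_lU'^\top$. The rows of $U$ and $U'$ have norm $\lesssim m^{-1/4}$, which handles the third term. ∎

#### A.4.3 Convergence Analysis

Let $\mathcal G$ be the set of initial weights in $\mathcal E$ that satisfy Assumption 1.

**Lemma 4.** *There is a non-random $R\lesssim1$ such that, for $W^0\in\mathcal G$, all iterates lie in $\mathcal T_R$. Uniformly in $k$, we have $G_b(W(k))\succeq\frac{\lambda_0}2I$ and*

$$\|r(k+1)\|\lesssim\frac{\|r(k)\|}{\sqrt m},\qquad\max_{\nu\text{ hidden}}|z_\nu(W(k+1))-z_\nu(W(k))|\lesssim\frac{\|r(k)\|}{\sqrt m}.$$

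**Proof of Lemma 4.** On any $\mathcal T_R$ with $R\lesssim1$, Lemma 3(ii) gives $G_b\succeq\frac{\lambda_0}2I$. A step starting there has length $\|\Delta(k)\|\le\sqrt{2/\lambda_0}\,\|r(k)\|$.

Suppose both ends of the step lie in $\mathcal T_R$, and let $\mathcal J_b$ denote the columns of $\mathcal J$ in block $b$. By (5),

$$z(W(k+1))-z(W(k))=-\frac1B\sum_b\Big[\int_0^1\mathcal J_b\big(W(k)+t\Delta(k)\big)\,J_b(W(k))^\top dt\Big](G_b+\alpha_kI)^{-1}r(k).$$

By Lemma 3(ii) and (E3), each hidden row of the bracket is $\tilde O(m^{-1/2})$. Its output rows form the matrix $G_b(W(k))+\tilde O(m^{-1/2})$. Since $\alpha_k\le m^{-1/2}$, both asserted inequalities hold for this step.

It remains to locate the iterates. By (E1) and (E3), $W(1)\in\mathcal T_{R_1}$ for some $R_1\lesssim1$. Hence $\|r(1)\|\lesssim m^{-1/2}$. Choose $R\ge R_1$ with $R\lesssim1$ so that $\mathcal T_R$ contains the ball of radius $2\sqrt{2/\lambda_0}\,\|r(1)\|$ around $W(1)$. Steps within $\mathcal T_R$ at least halve the residual. By induction and the bound on step lengths, all later iterates stay in that ball. ∎

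Next we compare two runs. Fix a hidden node $\nu$, given by neuron $j$ of layer $l$ and sample $i$. Let $h=h_{l-1,i}$ at initialization. Let $V$ be the unit vector in weight space that equals $e_jh^\top/\|h\|$ in layer $l$ and vanishes elsewhere. It is the normalized gradient of $z_\nu$ with respect to $W_l$, and it depends only on the layers before $l$.

**Lemma 5.** *Let $W^0$ and $\widetilde W^0=W^0+tV$ lie in $\mathcal G$, with $|t|\lesssim m^{-1/2}$. Let $k\le2$, and suppose the two runs have the same pattern at each iteration before $k$. Then the differences $\chi_\mu=z_\mu(\widetilde W(k))-z_\mu(W(k))$ satisfy:*

*(i) $|\chi_\nu|\ge|t|/2$;*

*(ii) $|\chi_\mu|\lesssim|t|$ for every node $\mu$;*

*(iii) $|\chi_\mu|\lesssim m^{-1/2}|t|$ if $\mu$ and $\nu$ belong to different neurons.*

**Proof of Lemma 5.** We show by induction on $k$ that
$$\widetilde W(k)-W(k)=tV+\tilde O(m^{-1/2}|t|),$$
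and that this relation implies (i)–(iii). The relation is clear for $k=0$.

Suppose it holds at $k$. Then both iterates lie in a set $\mathcal T_{R'}$ around $W^0$ with $R'\lesssim1$. Apply (5) between them, and use Lemma 3(ii) with $W'=W^0$. This gives

$$\chi_\mu=\frac{t\,K_l(\mu,\nu)}{\|h\|}+\tilde O(m^{-1/2}|t|).$$

Claim (i) follows from $K_l(\nu,\nu)=\|h\|^2\ge\frac12$, claim (ii) from $\|K_l\|\lesssim1$, and claim (iii) from (E3). In particular, the two residuals differ by $\tilde O(m^{-1/2}|t|)$.

If the patterns also agree at iteration $k\le1$, Lemma 3(i) shows that the two Jacobians differ by $\tilde O(m^{-1/2}|t|)$. Both runs use the same $\alpha_k$. In both, $\|J_b\|$, $\|G_b^{-1}\|$ and $\|r(k)\|$ are $\lesssim1$. Hence the two updates (2) differ by $\tilde O(m^{-1/2}|t|)$, which gives the relation at $k+1$. This step is used at most twice, so the exponents stay absolute. ∎

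Let $\mathrm{gap}_k=\min_{\nu\text{ hidden}}|z_\nu(W(k))|$.

**Lemma 6.** *There are non-random $\tau_0,\tau_1,\tau_2$ with $1/m\lesssim\tau_k\le1/m$ such that, for $k=0,1,2$,*

$$\mathbb P\big(W^0\in\mathcal G,\ \ \mathrm{gap}_j>\tau_j\text{ for all }j<k,\ \ \mathrm{gap}_k\le\tau_k\big)\le\delta/4 .$$

**Proof of Lemma 6.** Suppose $\tau_j$ has been chosen for $j<k$, and let $0<\tau\le1/m$. Fix a hidden node $\nu$ and condition on the layers before it. This fixes $h$ and $V$. We may assume $\|h\|^2\ge\frac12$, since otherwise $W^0\notin\mathcal G$.

Write $W^0=W^\perp+tV$ with $W^\perp\perp V$, and condition on $W^\perp$ as well. Then $t$ is standard Gaussian and $z_\nu(W^0)=t\|h\|$. Let

$$X=\{t:\ W^0\in\mathcal G,\ \ \mathrm{gap}_j>\tau_j\text{ for all }j<k,\ \ |z_\nu(W(k))|\le\tau\}.$$

For $t\in X$, Lemma 4 gives $|z_\nu(W^0)|\lesssim m^{-1/2}$. Thus $X$ has diameter $\lesssim m^{-1/2}$, as Lemma 5 requires. We now partition $X$ into $\lesssim1$ classes, on each of which the pattern at every iteration before $k$ is constant. For $k=0$ one class suffices.

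*The pattern at iteration 0, when $k\ge1$.* By Lemma 5(iii), the initial pre-activations of other neurons are Lipschitz on $X$ with constant $\lesssim m^{-1/2}$. Since $1/m\lesssim\tau_0$, we can cut $X$ by $\lesssim1$ intervals so that each of them varies by at most $\tau_0$ within a class. Because $\mathrm{gap}_0>\tau_0$ on $X$, their signs are constant on each class.

The $n$ initial pre-activations of the neuron of $\nu$ are affine in $t$ and nonzero on $X$. At most $n$ further cuts fix their signs too.

*The pattern at iteration 1, when $k=2$.* Lemma 4 gives $|z_\nu(W(1))|\lesssim1/m$ on $X$. By Lemma 5(i) at iteration 1, each class constructed so far has diameter $\lesssim1/m$. By Lemma 5(ii), it can be cut into $\lesssim1$ classes on which every $z_\mu(W(1))$ varies by at most $\tau_1$. Because $\mathrm{gap}_1>\tau_1$ on $X$, the pattern $\sigma(W(1))$ is constant on each new class.

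By Lemma 5(i) at iteration $k$, each final class has diameter at most $4\tau$. Hence $X$ has Lebesgue measure, and so Gaussian measure, $\lesssim\tau$. Remove the conditioning and sum over the $N\le nLm$ hidden nodes. The probability in the lemma, with $\tau$ in place of $\tau_k$, is $\lesssim m\tau$. It is at most $\delta/4$ for $\tau_k=\Theta^{-c''}/m$ with a large enough absolute $c''$. ∎

**Proof of Theorem 2.** Exclude the complement of $\mathcal E$ and the three events of Lemma 6. Their total probability is at most $\delta$. If Assumption 1 holds, we now have $W^0\in\mathcal G$ and $\mathrm{gap}_2>\tau_2$. Part (b) follows from (E1) and Lemma 4.

By Lemma 4, $\|r(2)\|\lesssim1/m$, and later residuals decrease geometrically. For every hidden node and every $k\ge2$,

$$|z_\nu(W(k))-z_\nu(W(2))|\lesssim m^{-1/2}\sum_{j\ge2}\|r(j)\|\lesssim m^{-3/2}.$$

This is smaller than $\tau_2$, which proves (a).

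Let $\sigma$ be the common pattern. For $k\ge2$, the maps $u$ and $u^\sigma$ agree at both $W(k)$ and $W(k+1)$. Taylor's formula, Lemma 3(i) and the identity in (6) give

$$r(k+1)=\frac1B\sum_b\alpha_k(G_b+\alpha_kI)^{-1}r(k)+\tilde O\big(m^{-1/2}\|r(k)\|^2\big).\tag{13}$$

Since $G_b\succeq\frac{\lambda_0}2I$, this proves (c). If only one layer is trained, $u^\sigma$ is affine in the trained weights and the remainder in (13) vanishes. This proves (d). ∎

#### A.4.4 Bounding $\lambda_0$

The next lemma uses the power-series method of [19, 20], applied to each layer's Gram matrix.

**Lemma 7.** *There is an absolute constant $c_1$ with the following property. Let $|x_i^\top x_j|\le1-\theta$ for $i\ne j$, put $\lambda_0=(\theta/(nL))^{c_1}$, and let $m\ge(nL/(\lambda_0\delta))^c$. Then Assumption 1 holds with probability at least $1-\delta$.*

**Proof of Lemma 7.** We intersect $\mathcal E$ with the concentration events below, whose total failure probability is less than $\delta/2$.

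Let $H_l$ be the Gram matrix of $h_{l,1},\dots,h_{l,n}$, and let $\bar H_l$ be its normalization to unit diagonal. Let $\Pi_l$ be $\beta^2$ times the Gram matrix of the $n$ pattern vectors in layer $l$. Define

$$\kappa_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad\kappa_1(t)=1-\int_t^1\kappa_0(s)\,ds .$$

For standard Gaussians $g,g'$ with correlation $t$, these equal $2\,\mathbb P(g>0,g'>0)$ and $2\,\mathbb E[\max(g,0)\max(g',0)]$, respectively [18]. Conditioning on earlier layers and applying Bernstein's inequality gives

$$\Pi_l=\kappa_0(\bar H_{l-1})+\tilde O(m^{-1/2}),\qquad\bar H_l=\kappa_1(\bar H_{l-1})+\tilde O(m^{-1/2}),\tag{14}$$

for $1\le l<L$, where the functions act entrywise. Every $\tilde O(m^{-1/2})$ error in this proof is smaller than $\lambda_0$. We take $c_1$ large enough that $\lambda_0\le\theta/(128L^3)$.

*Separation persists.* Since $\kappa_0(1-s)\ge1-\sqrt s$ and $\kappa_0$ is increasing, we have $\kappa_1(1-s)\le1-s(1-\sqrt s)$. Put $s_l=\frac\theta{16L^2}(1-\frac1{2L})^l$. By (14), the monotonicity of $\kappa_1$ and induction, the off-diagonal entries of $\bar H_l$ are at most $1-s_l$. They are nonnegative for $l\ge1$. Hence, for all $0\le l<L$, their absolute values are at most $1-\theta/(32L^2)$.

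*Least eigenvalues.* Let $p=\lceil32L^2\log(2n)/\theta\rceil$. By Gershgorin's theorem, the Hadamard powers of $\bar H_l$ of degrees $p$ and $p+1$ are $\succeq\frac12I$. All its Hadamard powers are positive semidefinite.

By the series for $\arcsin$, both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, and each has a coefficient of size $\Omega(p^{-5/2})$ in degree $p$ or $p+1$. Thus $\kappa_0(\bar H_l)$ and $\kappa_1(\bar H_l)$ are $\succeq\lambda_*I$ with $\lambda_*=\Omega(p^{-5/2})$. Enlarge $c_1$ so that $\lambda_0\le\lambda_*/9$. By (14), $\Pi_l\succeq8\lambda_0I$ and $\bar H_l\succeq8\lambda_0I$ for $1\le l<L$.

*The layer Gram matrices.* Fix $l$, and consider the $n\times n$ diagonal block of $K_l$ belonging to a neuron. For a neuron of layer $l$, it equals $H_{l-1}$. For a neuron of layer $l'+1>l$ with incoming weights $w$, its $(i,i')$ entry is $\beta^2w^\top Yw$, where

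$$Y_{jj'}=\sigma^0_{(j,i)}\,\sigma^0_{(j',i')}\,K_l\big((j,i),(j',i')\big)$$

and $j,j'$ run over the neurons of layer $l'$.

The matrix $Y$ is independent of $w$, and $\|Y\|_F\le\sqrt m\,\|K_l\|$. By the Hanson–Wright inequality, the entry equals $\beta^2\operatorname{tr}Y+\tilde O(m^{-1/2})$. The term $\beta^2\operatorname{tr}Y$ is a weighted sum of the $(i,i')$ entries of the blocks in layer $l'$. Its weights are nonnegative and total $\Pi_{l'}(i,i')\le1+1/L$. So errors are amplified by at most a factor $e$ across all layers. At the output neuron, we find that the Gram matrix of layer $l$ is

$$H_{l-1}\odot\Pi_l\odot\cdots\odot\Pi_{L-1}+\tilde O(m^{-1/2}).$$

For positive semidefinite $P,P'$, Schur's inequality states that $\lambda_{\min}(P\odot P')\ge\lambda_{\min}(P)\min_iP'_{ii}$. For $l<L$, take $P=\Pi_l$. The product of the remaining factors has diagonal entries at least $\frac14$, so the layer's least eigenvalue is at least $2\lambda_0-\lambda_0=\lambda_0$. For $l=L$, the Gram matrix is $H_{L-1}\succeq4\lambda_0I$, by (E1). Finally, each $G_b$ is a sum of layer Gram matrices. ∎

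**Proof of Corollary 1.** Apply Lemma 7 and Theorem 2, each with $\delta/2$. Their width conditions hold for a large enough absolute $c'$. Theorem 2(b) gives the asserted bound for $k=1,2$. It also gives $\|r(k)\|\le\lambda_0/4$ for $k\ge2$. Part (c) then yields $\|r(k+1)\|\le\|r(k)\|^2$ for $k\ge2$, and the bound follows by induction. ∎
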